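# Evaluation Complexity of Large Sparse Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs on $[-1,1]^n$ whose nonlinear elements involve at most $s$ variables each and have derivatives of orders $2,\dots,p+1$ bounded by one. Each variable occurs in at most $q$ elements. We count the evaluations of the whole problem needed to find a point that is $\varepsilon$-stationary, in the maximum norm, for the $\ell_1$ penalty function. The penalty parameter, $s$, $p$ and $q$ are fixed, and arithmetic is not counted. Up to powers of $\log(n/\varepsilon)$, it suffices to make $\varepsilon^{-s/(p+1)}$ evaluations. For $s\ge2$ and $q\ge9$ this exponent is optimal once $n\ge\varepsilon^{-s/(p+1)}$, even for randomized methods. For the same $s$ and $q$, a deterministic bound with no dependence on $n$ has the larger optimal exponent $s/p$.

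## 1 Introduction

Large nonlinear programs are usually sparse: they have many variables and many functions, but each function involves few variables. Sequential quadratic programming (SQP) exploits this in its linear algebra. In particular, Dembo and Tulowitzki [7] and Yabe, Yamaki and Takahashi [18] stop the iterative solution of each QP subproblem early, and [18] proves that global convergence is retained. Truncation lowers the cost of an iteration. It does not tell us how many iterations a large sparse problem requires, or whether that number must grow with the size.

The standard theory gives $O(\varepsilon^{-2})$ iterations for penalty and related methods; see Cartis, Gould and Toint [4] and, for recent methods, [13], [19]. Without constraints, derivatives of order $p$ give $O(\varepsilon^{-(p+1)/p})$ [1], which is optimal for dense problems [3]. Chen, Toint and Wang [5] obtain the same order for problems that are partially separable in the sense of Griewank and Toint [10]. All these bounds are proportional to the initial gap in the merit function, which is of order $n$ for a sum of $n$ elements. Better exponents were found by Vavasis [17], Bubeck and Mikulincer [2] and Hollender and Zampetakis [12], but only in fixed dimension.

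We determine the complexity of sparse problems up to logarithmic factors. The residual is measured in the maximum norm, so every component must pass the same test. Under assumptions (A1) and (A2) below, with $s,p,q$ and the penalty parameter fixed, the results are as follows.

* A deterministic method finds an $\varepsilon$-stationary point of the penalty function with $\varepsilon^{-s/(p+1)}$ evaluations, up to a power of $\log(n/\varepsilon)$. Under an error bound and with a large enough penalty parameter, it is an approximate Karush-Kuhn-Tucker (K-K-T) point (Theorem 1).
* If $s\ge2$ and $q\ge9$, every randomized method needs $\min\{n,\varepsilon^{-s/(p+1)}\}$ evaluations, up to a power of $\log(1/\varepsilon)$, even when the only constraints are bounds (Theorem 2).
* For the same $s$ and $q$, the best deterministic bound valid for all $n$ is $\varepsilon^{-s/p}$, up to a power of $\log(1/\varepsilon)$. Thus the first result must depend on $n$ (Theorem 3).
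* If elements can be evaluated separately, a truncated QP method needs on average $O(\varepsilon^{-2})$ evaluations per element when the initial gap per element is bounded. After a global initialization it needs $O(\varepsilon^{-2s/(s+p+1)})$ (Theorem 4).

The quantity $\varepsilon^{-s/(p+1)}$ is also the cost of minimizing one function of $s$ variables *globally* to accuracy $\varepsilon$ [15]. So, for sufficiently large polynomial $n$, local optimization of the whole problem costs about as many evaluations as global optimization of one element. For $p=1$ and $s=2$, for example, the bound $O(n\varepsilon^{-2})$ becomes about $\varepsilon^{-1}$. We count only evaluations. The upper bounds of Theorems 1 and 3, and the initialization in Theorem 4, solve nonconvex model problems globally.

The problem is

(NLP)

$$\begin{array}{ll}\text{minimize}& f(x)=\sum_{i\in E}\varphi_i(x),\qquad x\in X=[-1,1]^n,\\ \text{subject to}& g_i(x)=\varphi_i(x)+c_i^Tx\le0,\quad i\in I,\end{array}$$

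where $E$ and $I$ are disjoint finite sets and an equation is written as two inequalities. For integers $s,q,p\ge1$ we assume:

(A1) The element $\varphi_i$ depends only on $x_{S_i}$, where $|S_i|\le s$, and each variable belongs to at most $q$ of the sets $S_i$.

(A2) Each $\varphi_i$ is $p+1$ times continuously differentiable, and $\|D^k\varphi_i\|\le1$ on $X$ for $2\le k\le p+1$.

The sets $S_i$ and the vectors $c_i$ are known. An *evaluation* at $x\in X$ returns the values and the derivatives up to order $p$ of all elements at $x$. For $r\ge1$ we use the penalty function [11]

$$\theta(x)=f(x)+r\sum_{i\in I}\max(0,g_i(x)).$$

Let $0<\varepsilon\le1/2$. A pair $(x,\lambda)\in X\times[0,r]^I$ is *$\varepsilon$-stationary* if, for some $\nu$ in the normal cone of $X$ at $x$,

$$\Big\|\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)+\nu\Big\|_\infty\le\varepsilon,\tag{1}$$

$$\lambda_i=0\ \text{ if } g_i(x)<-\varepsilon,\qquad \lambda_i=r\ \text{ if } g_i(x)>\varepsilon.\tag{2}$$

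It is an *$\varepsilon$-K-K-T pair* if also $g_i(x)\le\varepsilon$ for all $i$. This is automatic if $I$ is empty. It is also automatic if $\|\lambda\|_\infty<r$, an analogue of the multiplier bound assumed in [18].

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, and put $\beta=rq$. The positive constants $c,C,c_0,C_1,\dots$ depend only on $s$ and $p$.

## 2 Sequential Tabulation Method

A linearization has a small error relative to the length of the step only if the step is short. Sparsity lets us build a model with this property for steps of every length. We tabulate each element on a mesh that becomes coarser away from the current point.

**Lemma 1** *Let $Y$ be the cube $[-1,1]^{s'}$ with $s'\le s$, let $y^0\in Y$, and let $0<\gamma\le1$. There is a set $Z\subset Y$ of at most $C\gamma^{-s/(p+1)}$ points such that*

$$\operatorname{dist}(y,Z)^{p+1}\le\gamma\|y-y^0\|_\infty\qquad(y\in Y).$$

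Proof. Put $y^0$ in $Z$. This suffices for $\|y-y^0\|_\infty\le R_0=(\gamma s^{-(p+1)/2})^{1/p}$.

For each $R=2,1,\frac12,\dots$ with $R>R_0$, add a grid of covering radius $h_R=(\gamma R/2)^{1/(p+1)}$ in the box $\{y\in Y:\|y-y^0\|_\infty\le R\}$. It gives the inequality for $R/2<\|y-y^0\|_\infty\le R$. Since $\sqrt sR/h_R\ge1$, this grid needs at most $(2\sqrt sR/h_R)^s\le C(R^p/\gamma)^{s/(p+1)}$ points. Summing the geometric series completes the proof. ∎

Suppose that $\varphi_i$ has been evaluated on a finite set $Z_i$, and let $T_{i,z}$ be its Taylor polynomial of degree $p$ at $z$. Define

$$m_i(x)=\min_{z\in Z_i}\Big\{T_{i,z}(x)+\frac{\|x_{S_i}-z\|^{p+1}}{(p+1)!}\Big\}.$$

By Taylor's theorem and (A2),

$$0\le m_i(x)-\varphi_i(x)\le\operatorname{dist}(x_{S_i},Z_i)^{p+1}.\tag{3}$$

The *model* $\Theta$ is obtained from $\theta$ by replacing every $\varphi_i$ with $m_i$.

As in the estimation of sparse Jacobians [6], many elements can be tabulated at once. Each $S_i$ meets at most $s(q-1)$ other sets, so greedy coloring divides the elements into at most $sq$ classes, each with pairwise disjoint sets $S_i$. All the tables therefore cost at most $sq\max_i|Z_i|$ evaluations.

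(ST method)

Step 0. Choose $x^1\in X$. Set $k=1$ and

$$J=\lceil\log_2(32\beta n/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{8J},\qquad \zeta=\frac{\varepsilon^2}{192\beta}.$$

Step 1. For each $i$, take $Z_i$ from Lemma 1 with $y^0=x^k_{S_i}$ and $\gamma=\eta/\beta$. Tabulate the elements and form the model $\Theta_k$.

Step 2. Find $x^{k+1}\in X$ at which $\Theta_k(x)+3k\eta\|x-x^k\|_1$ is within $\zeta$ of its minimum over $X$.

Step 3. If $k<J$, increase $k$ by one and return to Step 1.

Step 4. Evaluate at $\bar x=x^{J+1}$. Subject to $\bar x+d\in X$, minimize $\Lambda(d)+\frac\beta2\|d\|^2$, where

$$\Lambda(d)=f(\bar x)+\nabla f(\bar x)^Td+r\sum_{i\in I}\max\big(0,g_i(\bar x)+\nabla g_i(\bar x)^Td\big)+\frac\varepsilon2\|d\|_1 .$$

Return $\hat x=\bar x+d$ and the multipliers $\lambda\in[0,r]^I$ of the linearized constraints in this convex QP.

Nets of spacing about $\sqrt{\varepsilon R}$ and a slowly increasing slope were used in [2] to trap a stationary point in a shrinking box of fixed dimension. Here a contraction in the $\ell_1$ norm takes the place of the box.

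## 3 Convergence and Number of Evaluations

We first bound the error of the model.

**Lemma 2** *For all $x\in X$,*

$$\theta(x)\le\Theta_k(x)\le\theta(x)+\eta\|x-x^k\|_1.$$

Proof. As a function of each value $\varphi_i(x)$, the penalty function is nondecreasing and $r$-Lipschitz. By (3), Lemma 1 and (A1),

$$0\le\Theta_k(x)-\theta(x)\le r\gamma\sum_i\|(x-x^k)_{S_i}\|_1\le rq\gamma\|x-x^k\|_1=\eta\|x-x^k\|_1.\qquad∎$$

The next lemma shows that $\bar x$ nearly satisfies the conclusion of Ekeland's variational principle [8]. The reason is that the step length is essentially halved at every iteration, although the problem is not convex.

**Lemma 3** *For all $y\in X$,*

$$\theta(\bar x)\le\theta(y)+\frac\varepsilon2\|y-\bar x\|_1+6\zeta.\tag{4}$$

Proof. Put $\delta_k=\|x^{k+1}-x^k\|_1$. Step 2 and Lemma 2 give, for all $y\in X$,

$$\theta(x^{k+1})+3k\eta\delta_k\le\theta(y)+(3k+1)\eta\|y-x^k\|_1+\zeta.\tag{5}$$

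By the triangle inequality,

$$\theta(x^{k+1})\le\theta(y)+(3k+1)\eta\|y-x^{k+1}\|_1+\eta\delta_k+\zeta.\tag{6}$$

For $k<J$, use (5) with index $k+1$ and $y=x^{k+1}$ to obtain

$$\theta(x^{k+2})+3(k+1)\eta\delta_{k+1}\le\theta(x^{k+1})+\zeta.$$

Adding (6) with $y=x^{k+2}$ yields $\delta_{k+1}\le\delta_k/2+\zeta/\eta$. Since $\delta_1\le2n$,

$$\eta\delta_J+\zeta\le4n\eta2^{-J}+3\zeta\le6\zeta.$$

Finally, $(3J+1)\eta\le\varepsilon/2$, so (6) with $k=J$ proves (4). ∎

These lemmas give the upper bound.

**Theorem 1** *Under (A1) and (A2), the ST method returns an $\varepsilon$-stationary pair after at most*

$$CqJ\Big(\frac{\beta J}{\varepsilon}\Big)^{s/(p+1)},\qquad J=\lceil\log_2(32\beta n/\varepsilon)\rceil,$$

*evaluations, which are made in $J+1$ batches.*

*Suppose in addition that $\|\nabla f\|_\infty\le G$ on $X$, that every $x\in X$ is within $\ell_1$ distance $\tau\sum_i\max(0,g_i(x))$ of a feasible point, and that $r\ge\tau(G+1)+1$. Then the pair is an $\varepsilon$-K-K-T pair.*

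Proof. The count follows from Lemma 1 and the coloring.

Strong convexity in Step 4 gives $\Lambda(d)+\beta\|d\|^2\le\theta(\bar x)$. By (A1) and (A2), $\theta(\hat x)+\frac\varepsilon2\|d\|_1\le\Lambda(d)+\frac\beta2\|d\|^2$. Hence

$$\theta(\hat x)+\frac\varepsilon2\|d\|_1+\frac\beta2\|d\|^2\le\theta(\bar x).\tag{7}$$

Comparison with (4) at $y=\hat x$ shows that $\|d\|^2\le12\zeta/\beta$, that is, $\|d\|\le\varepsilon/(4\beta)$.

The optimality conditions of the QP provide a normal vector $\nu$ at $\hat x$ with

$$\Big\|\nabla f(\bar x)+\sum_i\lambda_i\nabla g_i(\bar x)+\beta d+\nu\Big\|_\infty\le\frac\varepsilon2.$$

Removing $\beta d$ and replacing $\bar x$ by $\hat x$ changes each component by at most $2\beta\|d\|\le\varepsilon/2$. This proves (1). The multiplier $\lambda_i$ is $0$ if its linearized constraint is negative and $r$ if it is positive. The linearization error is at most $\|d\|^2/2\le\varepsilon$, so (2) holds.

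For the last assertion, put $V=\sum_i\max(0,g_i(\hat x))$ and take a feasible $y$ with $\|y-\hat x\|_1\le\tau V$. By (4), (7) and the triangle inequality,

$$f(\hat x)+rV\le f(y)+\frac\varepsilon2\|y-\hat x\|_1+6\zeta\le f(\hat x)+(G+1)\tau V+6\zeta.$$

Thus $V\le6\zeta\le\varepsilon$. ∎

## 4 Lower Bound

In this section $I$ is empty and $s\ge2$. An $\varepsilon$-stationary point $x$ satisfies

$$\nabla f(x)^T(x-x')\le\varepsilon\|x-x'\|_1\qquad(x'\in X).\tag{8}$$

In particular, $\partial f/\partial x_j<-\varepsilon$ forces $x_j=1$, and $\partial f/\partial x_j>\varepsilon$ forces $x_j=-1$.

We construct an objective whose stationary points record a long computation. Encoding a circuit by terms with geometrically decreasing weights is a known device [16], [9]. By itself it permits only a small depth, because the weights soon fall below $\varepsilon$. We restore the weights by means of small hidden wells, whose locations are produced by the computation itself.

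Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $u\in R^s$ and $\xi\in R$ put

$$\psi(u)=-\frac1{16}\int_{\|u\|}^\infty t\chi(t)\,dt,\qquad H(\xi)=\sqrt{1+\xi^2}.$$

Then $\nabla\psi(u)=\chi(\|u\|)u/16$, $\|\nabla\psi\|\le1/32$, $|H'|\le1$ and $|H''|\le1$. For an integer $\ell\ge1$ and a small constant $c_0\le1/(144\sqrt s)$, put

$$\rho=2^{-\ell},\qquad L=s\ell,\qquad K=2^L,\qquad F=c_0\rho^p,\qquad\kappa=2^{-11}.$$

We shall choose $\ell$ and a weight $w$ so that

$$40\varepsilon\sqrt L\le w\le\kappa F/3.\tag{9}$$

A string $(t_{j,i})\in\{\pm1\}^{s\times\ell}$ *encodes* the address $P\in R^s$ with $P_j=\sum_i2^{i-\ell-1}t_{j,i}$, and we identify the two. There are $K$ addresses. The open balls of radius $\rho$ about them are disjoint and lie in $[-1,1]^s$.

A *probe* has $L$ input variables $t_{j,i}$, a hidden address $P$ and a hidden bit $\sigma\in\{\pm1\}$. Its own variables are $y_{j,i}$ and $a,b\in[-1,1]^s$. With $y_{j,0}=0$, write

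$$\delta_{j,i}=y_{j,i}-\frac{y_{j,i-1}+t_{j,i}}2,\qquad u=\frac{a-P}\rho,\qquad v=\frac{b-P}\rho.$$

The probe contributes to $f$ the terms

$$\frac12\sum_{j,i}\delta_{j,i}^2+w\rho\sum_jH\Big(\frac{a_j-y_{j,\ell}}\rho\Big)+\frac{F}{2\rho}\|a-b\|^2+F\rho\,\psi(u)+F\rho\,\psi\Big(v-\frac{\sigma e_1}{16}\Big),\tag{10}$$

where $e_1$ is the first coordinate vector. Only the last two terms, the *wells*, depend on $P$ or $\sigma$. Their supports lie in the open ball of radius $\rho$ about $P$.

Split the first sum in (10) into monomials, and the next two terms by coordinates. Then every element has at most $s$ variables. The monomials satisfy (A2). The derivatives of order $k$ of the other elements are at most $Cc_0\rho^{p+1-k}$ for $2\le k\le p+1$, so these elements satisfy (A2) when $c_0$ is small.

The *reading* of the probe is $z=b_1-a_1$. The remaining terms of $f$ will depend on $(y,a,b)$ only through $z$. Let $R$ denote their derivative with respect to $z$.

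**Lemma 4** *Assume (9). At an $\varepsilon$-stationary point the following hold.*

*(i) The derivative of (10) with respect to any input is at most $2w$ in absolute value.*

*(ii) If $Rz\ge-\kappa F|z|$, then $\|a-b\|\le\rho/16$.*

*(iii) If $|R|\le\kappa F$ and the inputs encode $P$, then $\|a-P\|<\rho/8$ and $\sigma z\ge\kappa\rho$.*

Proof. (i) Fix $j$, and write $y$ and $\delta$ for the corresponding vectors of length $\ell$. Let $y^*\in[-1,1]^\ell$ solve $\delta=0$ for the present inputs. Then $\delta$ equals $y-y^*$ minus one half of its shift, so $\|y-y^*\|\le2\|\delta\|$. Apply (8) with $y$ replaced by $y^*$. This gives

$$\|\delta\|^2\le(w+\varepsilon\sqrt\ell)\|y-y^*\|\le4w\|\delta\|.$$

Hence $\|\delta\|\le4w$ and $\|y-y^*\|\le8w$. The derivative with respect to $t_{j,i}$ is $-\delta_{j,i}/2$, which proves (i).

(ii) Apply (8) with $b$ replaced by $a$. We obtain

$$F\rho\Big(\|v-u\|^2-\frac{\|v-u\|}{32}\Big)+Rz\le\varepsilon\sqrt s\,\rho\|v-u\|.$$

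Since $|z|\le\rho\|v-u\|$ and $\varepsilon\sqrt s\le\kappa F$, it follows that $\|v-u\|\le1/32+2\kappa\le1/16$.

(iii) Part (ii) applies. Suppose that $\|u\|\ge1/8$. Apply (8) with $(a,b)$ replaced by the feasible pair $(P,P+b-a)$. The resulting direction is $\rho(u,u)$, so terms that depend only on $b-a$ contribute nothing. Both wells contribute nonnegative amounts, because $\|v-\sigma e_1/16-u\|\le1/8\le\|u\|$. Therefore

$$w\sum_ju_jH'\Big(u_j-\frac{y_{j,\ell}-P_j}\rho\Big)\le2\varepsilon\sqrt s\,\|u\|.$$

By the proof of (i), the vector with components $(y_{j,\ell}-P_j)/\rho$ has norm at most $8\sqrt s\,w/\rho\le1/18$. Also

$$\sum_ju_jH'(u_j)\ge\frac{\|u\|^2}{\sqrt{1+\|u\|^2}}\ge\frac{\|u\|}9.$$

Thus $w/18\le2\varepsilon\sqrt s$, contrary to (9). We conclude that $\|u\|<1/8$.

Now $a$ and $b$ are interior points, and both wells are in the region where $\chi=1$. Subtracting the stationarity conditions for $a_1$ and $b_1$ gives

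$$\Big|\frac{33}{16}\,\frac z\rho-\frac\sigma{256}\Big|\le\frac{2|R|+w+2\varepsilon}F\le3\kappa.$$

Since $1/256=8\kappa$, we have $\sigma z\ge\kappa\rho$. ∎

Next we connect probes in an acyclic network of gates. Put

$$W=\kappa^2F\rho,\qquad D=4\lceil\log_2L\rceil,\qquad w=3^{-D-2}W.$$

Each gate has one output variable $t$, which is used at most twice as an input. There are two kinds of gate.

A *look-up gate* is a probe together with the term $-\kappa Ftz$. Its depth is $0$ and its intended value is $\sigma$.

A *logic gate* with at most two inputs contributes $-3^{-j}Wt(\alpha_0+\alpha_1t_1+\alpha_2t_2)$. Here $\alpha_i\in\{0,\pm1\}$, and an odd number of the $\alpha_i$ are nonzero. Its depth $j$ is one more than the largest depth of the gates that supply its inputs, or $1$ if it has none. We require $j\le D$. Its intended value is the sign of the bracket at the intended inputs.

Logic gates include constants, copies, and conjunctions and disjunctions of possibly negated bits. Three of them, in two levels, compute the product of two bits. When the new terms are split into monomials, (A1) and (A2) hold with $q=9$.

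**Lemma 5** *Assume (9), and suppose that the intended inputs of every probe encode its address. At an $\varepsilon$-stationary point every output has its intended value, and $\|a-P\|<\rho/8$ in every probe.*

Proof. Use induction along the network, and consider a gate of depth $j$ whose inputs are correct. Its own derivative with respect to $t$ has the sign opposite to its intended value and magnitude at least $3^{-j}W$. For a look-up gate this follows from Lemma 4(iii), since $|R|=\kappa F|t|\le\kappa F$. That lemma also gives the assertion about $a$.

Each of the at most two uses of $t$ contributes at most $3^{-j-1}W$ to the derivative. For a probe this follows from Lemma 4(i), which does not require correct inputs. The remaining margin is $3^{-j-1}W>\varepsilon$, so $t$ has its intended value. ∎

A simple chain of probes would not be hard enough. A method could find a few wells by chance and follow the chain from all of them at once. We prevent this by additive secret sharing.

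Consider a method that makes $T$ evaluations, and build layers $k=1,\dots,T+2$. Each layer has $L$ groups. Group $(k,i)$ consists of $L^2$ look-up gates with a common address $P_{k,i}$, and their hidden bits form a string $Z_{k,i}\in\{\pm1\}^{L^2}$. All these strings are independent and uniformly distributed.

The addresses of the first layer are fixed and are supplied by constant gates. For $k\ge1$, the string $P_{k+1}=(P_{k+1,1},\dots,P_{k+1,L})$ is the componentwise product of $Z_{k,1},\dots,Z_{k,L}$. Binary trees of logic gates compute this product and copy each bit to the $L^2$ probes that need it. Their total depth is at most $D$, and each layer has at most $C_1L^4$ variables. Only the wells are random.

Regard the $T$ evaluation points and the output as rounds $1,\dots,T+1$. A well *tests* an address in a round if its argument, $a$ or $b$, lies in the open ball of radius $\rho$ about that address. A group is *hit* if one of its wells tests the correct address. Until then its wells return only zeros. Each group makes at most $Q=2L^2(T+1)$ tests. Let $\tau_k$ be the first round by which all groups of layer $k$ have been hit, and let $\tau_k=\infty$ if there is none.

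**Lemma 6** *For $k\le T+1$, the event $A=\{\tau_{k+1}\le\min(\tau_k,T+1)\}$ has probability at most $(Q/K)^L$.*

Proof. Fix the random choices of the method and the strings of all layers other than $k$. The run is then determined by $Z_k=(Z_{k,1},\dots,Z_{k,L})$ and $P_{k+1}$. It is defined for every such pair, whether or not the product relation holds.

Take a pair in $A$, and let $U$ be the set of groups of layer $k$ hit before round $\tau_{k+1}$. Then $|U|\le L-1$. Changing the strings $Z_{k,i}$ with $i\notin U$ changes no answer before that round. Hence it changes neither the points up to that round, nor $U$, nor membership in $A$. So $A$ is a disjoint union of sets, each specified by the values of $P_{k+1}$ and of at most $L-1$ strings $Z_{k,i}$.

Any $L-1$ of these strings and $P_{k+1}$ are independent and uniform. Consequently the probability of $A$ is unchanged if $P_{k+1}$ is drawn uniformly and independently of all of $Z_k$.

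In this modified experiment fix $Z_k$ as well. For each $P_{k+1}$ in $A$, record for each of its $L$ groups the round and the well of the first hit, breaking ties in a fixed order. There are at most $Q^L$ records.

Two values with the same record produce the same run, by induction on the rounds. Indeed, a group not yet hit returns zeros in both runs, while a group already hit has the same address in both. Since all groups are eventually hit, the two values are equal. Thus at most $Q^L$ of the $K^L$ values lie in $A$. ∎

We can now prove that the exponent in Theorem 1 is optimal.

**Theorem 2** *Let $s\ge2$, $q\ge9$ and $p\ge1$, and let $\varepsilon$ be sufficiently small in terms of $s$ and $p$. Suppose that a randomized method makes at most $T$ evaluations. Suppose also that, on every problem in $n$ variables satisfying (A1), (A2) and $I=\emptyset$, it returns an $\varepsilon$-stationary point with probability at least $2/3$. Then*

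$$T\ge\frac{\min\{n,\ \varepsilon^{-s/(p+1)}\}}{(\log(1/\varepsilon))^{C}}.$$

Proof. The two problems $f=\pm x_1$ show that $T\ge1$.

Since $3^D\le81L^7$, condition (9) holds whenever $\rho^{p+1}\ge C_2\varepsilon L^8$. Take the largest $\ell$ with this property. Then $L\le C\log(1/\varepsilon)$ and

$$K\ge c\big(\varepsilon\log^8(1/\varepsilon)\big)^{-s/(p+1)}.$$

Suppose that $4L^2(T+1)\le K$ and $n\ge C_1L^4(T+2)$. Run the method on the random problem above, with unused variables added if necessary.

If it succeeds, Lemma 5 shows that its output hits every group. All the $T+2$ numbers $\tau_k$ then lie in $\{1,\dots,T+1\}$, so $\tau_{k+1}\le\tau_k$ for some $k$. By Lemma 6, the probability of success is at most

$$(T+1)2^{-L}=(T+1)/K\le1/4,$$

a contradiction. Hence either $8L^2T>K$ or $3C_1L^4T>n$, and the theorem follows. ∎

Taking $n$ of order $\varepsilon^{-s/(p+1)}$, we see that a bound $O(n^\alpha\varepsilon^{-\omega})$ requires $\omega\ge(1-\alpha)s/(p+1)$. Thus, if a method evaluates the whole problem at each iteration and its exponent of $\varepsilon$ does not depend on $s$, the factor $n$ in its bound cannot be replaced by any fixed smaller power.

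## 5 Bounds Independent of the Size

The bound of Theorem 1 grows with $\log n$. To show that some growth is necessary, we use smaller wells and add the readings of many probes. Keep the probes of Section 4, but now put

$$w=\kappa^2F/32,\qquad\mu=\kappa F/4.$$

Assume $w\ge40\varepsilon L$. Then (9) holds and $\mu\ge\ell\varepsilon$.

An *amplifier* is a complete binary tree of depth $\ell$ whose $2^\ell$ leaves are probes with the same hidden bit $\sigma$. At a leaf $i$, let $z_i$ be the reading. An inner node $i$ with children $i',i''$ has its own variable $z_i$, and we put $\delta_i=z_i-z_{i'}-z_{i''}$. The amplifier has an output variable $t$ and contributes

$$\frac12\sum_i\delta_i^2-\mu tz_{\rm root}.$$

The output is used as one input of one further probe. After splitting into monomials, (A1) and (A2) again hold with $q=9$.

**Lemma 7** *At an $\varepsilon$-stationary point, if the inputs of every leaf encode its address, then $t=\sigma$.*

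Proof. We first show that $|\delta_i|\le\mu+(j+1)\varepsilon$ at each inner node of depth $j$. Otherwise take a violating node of least depth. We treat $\delta_i<0$, the other case being symmetric.

The derivative with respect to $z_i$ is $\delta_i-\delta_{\rm parent}$, or $\delta_i-\mu t$ at the root. It is less than $-\varepsilon$, so $z_i=1$. Since $\delta_i<0$, some child has $z_{i'}>z_i/2$. If that child is an inner node, then $z_{i'}\ne-1$, and stationarity gives $\delta_{i'}\le\delta_i+\varepsilon$.

We repeat this descent. The residuals stay negative because $\mu\ge\ell\varepsilon$. We reach a leaf with reading $z>2^{-\ell}=\rho$ and $R=-\delta_{\rm parent}>0$, contrary to Lemma 4(ii).

Thus $|\delta_i|\le2\mu\le\kappa F$ at all inner nodes, and Lemma 4(iii) applies at every leaf. Summation over the tree gives

$$\sigma z_{\rm root}\ge2^\ell(\kappa\rho-2\mu)\ge\kappa/2.$$

By Lemma 4(i), $-\sigma\,\partial f/\partial t\ge\mu\kappa/2-2w=2w>\varepsilon$. Hence $t=\sigma$. ∎

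**Theorem 3** *Under (A1) and (A2), a deterministic method can find an $\varepsilon$-stationary pair with at most $Cq(\beta/\varepsilon)^{s/p}$ evaluations, for every $n$.*

*Conversely, let $s\ge2$ and $q\ge9$, and let $\varepsilon$ be sufficiently small in terms of $s$ and $p$. Every deterministic method needs, in the worst case over problems in $n$ variables with $I=\emptyset$, at least*

$$c\min\Big\{\frac{\log n}{\log(1/\varepsilon)},\ \big(\varepsilon\log(1/\varepsilon)\big)^{-s/p}\Big\}$$

*evaluations.*

Proof. For the upper bound, tabulate every element on a uniform grid of covering radius $h=(\varepsilon/(2\beta))^{1/p}$. Choose any problem of the class that agrees with these data. A global minimizer of its penalty function has multipliers satisfying (1) and (2) for that problem with zero tolerance. Corresponding elements of the two problems differ by at most $2h^p$ in gradient and $h^{p+1}$ in value. The pair is therefore $\varepsilon$-stationary for the true problem.

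For the lower bound, take the largest $\ell$ with $w\ge40\varepsilon L$. Then $K\ge c(\varepsilon\log(1/\varepsilon))^{-s/p}$. Let the method make $T\ge1$ evaluations.

A probe of height $0$ has the address encoded by all ones. Each of its inputs has an additional term $-4wt$, which forces $t=1$ by Lemma 4(i). A probe of height $k+1$ receives each input from a separate amplifier whose leaves are probes of height $k$.

Take one probe of height $T+1$ with everything below it. There are at most $2(L2^\ell)^{T+1}$ probes, and hence at most $\varepsilon^{-2(T+2)}$ variables for small $\varepsilon$.

Suppose that $n\ge\varepsilon^{-2(T+2)}$ and $2(T+1)<K$. On receiving the point of round $k$, give each probe of height $k$ an address that neither of its wells has tested so far. This is possible because at most $2k<K$ addresses are excluded. Give the probes of height $k-1$ the hidden bits that spell these addresses.

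All probes of height less than $k$ are now specified, and they answer truthfully. The wells of the other probes answer zero, which agrees with the addresses assigned to them now or later. At the end, give the top probe an arbitrary bit.

By Lemma 7 and induction on the height, the inputs of every probe encode its address at any $\varepsilon$-stationary point. By Lemma 4(iii), such a point tests the address of the top probe. The output in round $T+1$ does not, so the method fails.

Hence either $4T\ge K$ or $6T>\log n/\log(1/\varepsilon)$. ∎

## 6 Truncated QP Method with Partial Evaluation

The lower bounds charge for a whole evaluation even when only a few elements have anything new to report. If elements can be evaluated separately, truncation can be applied to the evaluations as well as to the subproblem.

As in incremental majorization [14], let each element keep its own point $z^i$, and let $l_i$ be its linearization there. Consider

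(QP subproblem)

$$\begin{array}{ll}\text{minimize}&\sum_{i\in E}l_i(x)+r\sum_{i\in E\cup I}\|x_{S_i}-z^i\|^2,\qquad x\in X,\\ \text{subject to}& l_i(x)+c_i^Tx\le0,\quad i\in I.\end{array}$$

Let $\Phi$ be its $\ell_1$ penalty function with parameter $r$. This function is convex.

(Partial evaluation method)

Step 0. Choose $x^1\in X$, linearize all elements there, and set $k=1$.

Step 1. Find an $\varepsilon/2$-stationary pair $(x^{k+1},\lambda)$ of the QP subproblem with $\Phi(x^{k+1})\le\Phi(x^k)$. A minimizer of $\Phi$ qualifies, but is not required.

Step 2. If $\|x^{k+1}_{S_i}-z^i\|\le\varepsilon/(6\beta)$ for all $i$, return this pair.

Step 3. For each $i$ that fails this test, set $z^i=x^{k+1}_{S_i}$ and evaluate $\varphi_i$ there. Increase $k$ by one and return to Step 1.

**Theorem 4** *Assume (A1) and (A2), and let $N=|E|+|I|$. The method returns an $\varepsilon$-stationary pair after at most*

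$$N+72rq^2\,\frac{\theta(x^1)-\min_X\theta}{\varepsilon^2}$$

*evaluations of single elements. If $x^1$ is a global minimizer of a suitable tabulated model, the total, including the tabulation, is at most $CN(\beta/\varepsilon)^{2s/(s+p+1)}$.*

Proof. By (A2), the contribution of element $i$ to $\Phi(x)$ exceeds its contribution to $\theta(x)$ by at least $\frac r2\|x_{S_i}-z^i\|^2$. The two contributions agree when $x_{S_i}=z^i$. Each evaluation in Step 3 therefore lowers $\Phi(x^{k+1})$ by at least $\varepsilon^2/(72rq^2)$. The value of $\Phi$ at the current point starts at $\theta(x^1)$, never increases, and is at least $\min_X\theta$. This proves the first count.

At termination, the Lagrangian gradients of the QP and of (NLP) differ in each component by at most $3rq\cdot\varepsilon/(6\beta)=\varepsilon/2$. The constraint values also differ by at most $\varepsilon/2$. Thus (1) and (2) hold.

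Finally, tabulate each element on a uniform grid of covering radius $h\le1$, and let $x^1$ minimize $\Theta$ over $X$. By (3), $\theta(x^1)-\min_X\theta\le rNh^{p+1}$. The total count is at most

$$CN\big(h^{-s}+\beta^2h^{p+1}\varepsilon^{-2}\big).$$

Balancing the two terms as Vavasis [17] does in fixed dimension, we take $h=(\varepsilon/\beta)^{2/(s+p+1)}$. ∎

For $s>p+1$, the exponent $2s/(s+p+1)$ is smaller than $s/(p+1)$. In the setting of Theorem 2 with $n\ge\varepsilon^{-s/(p+1)}$, separate evaluation therefore saves a power of $1/\varepsilon$ per element over every method that evaluates the whole problem at each step. We have not determined the optimal count for separate evaluation, the exact powers of the logarithms, or the randomized counterpart of Theorem 3.

## References

[1] E.G.Birgin, J.L.Gardenghi, J.M.Martínez, S.A.Santos and Ph.L.Toint: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Mathematical Programming*, Vol.163, pp.359-368 (2017).

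[2] S.Bubeck and D.Mikulincer: How to trap a gradient flow, *Conference on Learning Theory* (2020).

[3] Y.Carmon, J.C.Duchi, O.Hinder and A.Sidford: Lower bounds for finding stationary points I, *Mathematical Programming*, Vol.184, pp.71-120 (2020).

[4] C.Cartis, N.I.M.Gould and Ph.L.Toint: On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, *SIAM J. Optimization*, Vol.21, pp.1721-1739 (2011).

[5] X.Chen, Ph.L.Toint and H.Wang: Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities, *SIAM J. Optimization*, Vol.29, pp.874-903 (2019).

[6] A.R.Curtis, M.J.D.Powell and J.K.Reid: On the estimation of sparse Jacobian matrices, *J. Institute of Mathematics and its Applications*, Vol.13, pp.117-119 (1974).

[7] R.S.Dembo and U.Tulowitzki: Sequential truncated quadratic programming methods, in *Numerical Optimization 1984*, SIAM, pp.83-101 (1985).

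[8] I.Ekeland: On the variational principle, *J. Mathematical Analysis and Applications*, Vol.47, pp.324-353 (1974).

[9] J.Fearnley, P.W.Goldberg, A.Hollender and R.Savani: The complexity of computing KKT solutions of quadratic programs, *ACM Symposium on Theory of Computing* (2024).

[10] A.Griewank and Ph.L.Toint: On the unconstrained optimization of partially separable functions, in *Nonlinear Optimization 1981*, Academic Press, pp.301-312 (1982).

[11] S.P.Han: A globally convergent method for nonlinear programming, *J. Optimization Theory and Applications*, Vol.22, pp.297-309 (1977).

[12] A.Hollender and M.Zampetakis: The computational complexity of finding stationary points in non-convex optimization, *Conference on Learning Theory* (2023).

[13] D.Li and J.Milz: A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842 (2026).

[14] J.Mairal: Incremental majorization-minimization optimization with application to large-scale machine learning, *SIAM J. Optimization*, Vol.25, pp.829-855 (2015).

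[15] A.S.Nemirovski and D.B.Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[16] A.A.Schäffer and M.Yannakakis: Simple local search problems that are hard to solve, *SIAM J. Computing*, Vol.20, pp.56-87 (1991).

[17] S.A.Vavasis: Black-box complexity of local minimization, *SIAM J. Optimization*, Vol.3, pp.60-80 (1993).

[18] H.Yabe, N.Yamaki and S.Takahashi: Sequential truncated QP method for constrained optimization, *RIMS Kôkyûroku*, Vol.747, pp.172-182 (1991).

[19] S.Zuo, Q.Lin, W.Liu and Y.Xu: First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization, arXiv:2611.19887 (2026).
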